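\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\rank}{\operatorname{rank}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\bf Sharp Spectral Error Rates for System Identification\\ via Hankel Nuclear Norm Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimating, in spectral norm, the $n\times n$ block Hankel matrix of a linear system with order $R$, $p$ inputs and $m$ outputs, from $T$ rollouts with shaped Gaussian inputs and noise level $\sigma$. For single-output systems, the bound of Sun, Oymak and Fazel for Hankel nuclear norm regularization either requires $T$ to be quadratic in $R$ or loses a factor $\sqrt R$ in the error.

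We remove this trade-off for any number of outputs. With $T\gtrsim R(m+p+\log n)$ rollouts, the regularized estimator has error $O(\sigma\sqrt{(m+p+\log n)\log(2R)/T})$, and this is its exact worst-case order. We then determine the minimax rate, including its logarithms: for $2\le R\le n$ it is $\sigma\sqrt{((m+p)\log R+\log n)/T}$. A convex correction of the regularized estimator attains this rate from $T\gtrsim R(p+\log n)$ rollouts, without knowing $R$. No stability, pole separation or conditioning assumption is needed.
\end{abstract}

\section{Introduction}
A low-order system has few parameters even when its impulse response is long, so few experiments should suffice to learn it. We study this question for the system
\begin{equation}\label{eq:system}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+z_t,
\end{equation}
with input $u_t\in\R^p$, output $y_t\in\R^m$, output noise $z_t$, and a hidden state of dimension at most $R$. Fix $n\ge R$ and let $N=2n-1$. We stack the transposed Markov parameters $h_k=(CA^{k-1}B)^\top\in\R^{p\times m}$, $1\le k\le N$, into $h\in\R^{Np\times m}$. The block Hankel matrix
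\[
\cH(h)=[h_{i+l-1}]_{i,l=1}^n\in\R^{np\times nm}
\]
has rank at most $R$.

\medskip\noindent\textbf{Performance criteria:} Following Sun, Oymak and Fazel \cite{sof}, we judge an estimate $\hat h$ by its \emph{sample complexity}, the number $T$ of output vectors it observes, and by its \emph{Hankel spectral error} $\|\cH(\hat h-h)\|$. This error controls the accuracy of the Ho--Kalman realization \cite{oymak}. By Weyl's inequality it also determines which Hankel singular values can be told apart from zero. When $m=1$ or $p=1$ it bounds the impulse response error, since $\|\hat h-h\|_F\le\sqrt2\|\cH(\hat h-h)\|$.

\medskip\noindent\textbf{Algorithms:} Each of $T$ rollouts starts from the zero state, applies $N$ inputs and records the next output. The data therefore have the form $y=\bar Uh+z$, where $y,z\in\R^{T\times m}$ and each row of $\bar U\in\R^{T\times Np}$ lists the inputs of one rollout in reverse order. We analyze the estimator
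\begin{equation}\label{eq:hnn}
\hat h\in\arg\min_{h'}\ \frac1{2T}\|\bar Uh'-y\|_F^2+\lambda\|\cH(h')\|_*,\tag{HNN}
\end{equation}
as well as a corrected version of it.

\section{Contributions}
Our starting point is the main theorem of \cite{sof}, which concerns \eqref{eq:hnn} with $m=1$ and noise variance $\sigma^2$. It states a spectral error of order $\sigma\sqrt{p/T}\log n$ for $T\gtrsim p\min(R^2\log^2n,n)$, and an error $\sqrt R$ times larger for $T\gtrsim pR\log^2 n$.\footnote{Our $\sigma^2$ corresponds to $n/\mathbf{snr}$ in \cite{sof}. In the sample sizes we restore the factors of $p$ and $\log n$ that appear in the proofs there.} Its authors note that the first sample size is not tight in $R$. In the same model we prove the following.

\medskip\noindent$\bullet$ \textbf{Sample complexity linear in the order} (Sec.~\ref{s:upper}): The estimator \eqref{eq:hnn} has spectral error $O(\sigma\sqrt{(m+p+\log n)\log(2R)/T})$ once $T\gtrsim R(m+p+\log n)$. For $m=1$ this error is at most the smaller of the two errors above, and this sample size is at most $pR\log^2n$, both up to constants. No sample splitting is used.

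\medskip\noindent$\bullet$ \textbf{The exact error of regularization} (Sec.~\ref{s:bias}): The worst-case spectral error of \eqref{eq:hnn} has order exactly $\lambda\sqrt{\log(2R)}$. This also corrects a step in \cite{sof}.

\medskip\noindent$\bullet$ \textbf{The minimax rate} (Sec.~\ref{s:corrected} \& \ref{s:lower}): A correction step lowers the error to order $\sigma\sqrt{((m+p)\log(2R)+\log n)/T}$ and needs only $T\gtrsim R(p+\log n)$. For $R\ge2$, no estimator improves this error by more than a constant factor.

\subsection{Prior Art}
Ref.~\cite{cai} introduced the scaled Gaussian measurements used here and proved recovery of a sum of $R$ exponentials, with a Euclidean error bound, from $O(R\log^2n)$ of them. Ref.~\cite{sof}, the closest work to ours, treats several inputs and the spectral norm. More recently, \cite{wu} obtained exact recovery of scalar signals with a nonconvex method and resampling, from $O(\chi^2R\log R\log^2n)$ measurements, where $\chi$ is the Hankel condition number. Refs.~\cite{oymak,sarkar} analyze least squares, and \cite{lee,djehiche,zheng} exploit low order through low-rank approximation, penalization or thresholding. These five works use i.i.d.\ inputs and a number of observations at least linear in $n$. We know of no earlier result that gives the optimal spectral error with $T$ linear in $R$ and logarithmic in $n$.

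Quadratic sample size requirements have been removed in other problems by leaving out one direction of a Gaussian design. Ref.~\cite{jm} does this for the Lasso and \cite{stoger} for gradient descent in matrix sensing. Ref.~\cite{bz} uses a Gaussian interpolation path to obtain a sharp $\ell_\infty$ bound for the Lasso. We borrow both ideas, along with the Maurey--Pisier rotation argument \cite{pisier}. The analyses in \cite{jm,stoger,bz} use the sparsity or low rank of the estimate. We have no such information on the solution of \eqref{eq:hnn}, and its objective is not strongly convex when $T<Np$. Our Lemma~\ref{lem:direction} compares optimal values and needs neither property.

Our dyadic decomposition follows Peller's description of trace class Hankel operators \cite{peller}; Lemma~\ref{lem:atoms} and the first half of Lemma~\ref{lem:gauss} adapt it to finite block matrices. Lemma~\ref{lem:interp} is a logarithmic interpolation inequality in the spirit of \cite{bg}. Lemma~\ref{lem:frob} is the standard argument of \cite{cp,nw}. The correction step combines one-step debiasing \cite{zz} with constraints of Dantzig selector type \cite{ct}.

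Section~\ref{s:setup} fixes the model. Sections~\ref{s:reg}--\ref{s:lower} state the results, and the appendices prove them.

\section{Problem Setup and Algorithms}\label{s:setup}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The symbol $\lesssim$ hides absolute constants only. Throughout, $n\ge2$, $1\le R\le n$, $\delta\in(0,1/2]$ and
\[
\ell=\log(n/\delta).
\]
The noise $z$ has i.i.d.\ $\mathcal N(0,\sigma^2)$ entries with $\sigma>0$, and is independent of the inputs.

\medskip\noindent\textbf{Input shaping:} Let $\kappa_k=\min(k,2n-k)$, the number of times $h_k$ occurs in $\cH(h)$, and let $K$ be block diagonal with blocks $\sqrt{\kappa_k}I_p$. As in \cite{cai,sof}, the input matrix is $\bar U=UK$, where $U$ has i.i.d.\ standard normal entries. With $\beta=Kh$ the model becomes $y=U\beta+z$. For a matrix $b$ with $Np$ rows and row blocks $b_1,\dots,b_N$, put
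\[
\cG(b)=\cH(K^{-1}b),\qquad f(b)=\|\cG(b)\|_*.
\]
Then $\|\cG(b)\|_F=\|b\|_F$. For $a\in\R^{Np}$ and $t\in\R^m$ we have $\cG(at^\top)=\cG(a)(I_n\otimes t^\top)$, so $f(at^\top)=f(a)\|t\|$. The reference value of the regularization parameter is
\[
\lambda_0=C_0\,\sigma\sqrt{\frac{m+p+\ell}{T}},
\]
where $C_0$ is a sufficiently large absolute constant. Table~\ref{tab} compares the bounds.

\begin{table}[t]
\centering
\caption{Hankel spectral error with shaped inputs, up to absolute constants. Our bounds are shown for $\delta=1/n$ and $\lambda=\lambda_0$. See Sec.~\ref{s:bias} regarding the second row.}\label{tab}
\smallskip
\begin{tabular}{|c|c|c|c|}
\hline
Result & Method & Sample size & Error $\times\sqrt T/\sigma$\\ \hline\hline
\cite{sof}, $m=1$ & HNN & $pR\log^2n$ & $\sqrt{pR}\log n$\\ \hline
\cite{sof}, $m=1$ & HNN & $p\min(R^2\log^2n,n)$ & $\sqrt p\log n$\\ \hline
Thm.~\ref{thm:main}, \ref{thm:bias} & HNN & $R(m+p+\log n)$ & $\sqrt{(m+p+\log n)\log 2R}$\\ \hline
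Thm.~\ref{thm:corrected}, \ref{thm:lower} & Alg.~\ref{alg} & $R(p+\log n)$ & $\sqrt{(m+p)\log 2R+\log n}$\\ \hline
\end{tabular}
\end{table}

\medskip\noindent\textbf{Multiscale norms:} Let $J=\lceil\log_2n\rceil$. For $0\le j\le J$, let $\phi_j$ be the tent function that equals $1$ at $2^j$, vanishes outside $(2^{j-1},2^{j+1})$, and is linear on $[2^{j-1},2^j]$ and on $[2^j,2^{j+1}]$. Set $w_j(k)=\phi_j(\kappa_k)$, and let $\Theta$ consist of $14n$ equally spaced angles on the circle. For an integer $s\ge1$, define
\begin{equation}\label{eq:norm}
F_j(b,\theta)=\sum_{k=1}^N\frac{w_j(k)}{\sqrt{\kappa_k}}\,b_k\,e^{\im k\theta},\qquad
\|b\|_{(s)}=\max_{\theta\in\Theta}\ \max_{\substack{S\subset\{0,\dots,J\}\\|S|\le s}}\Big(\sum_{j\in S}\|F_j(b,\theta)\|^2\Big)^{1/2}.
\end{equation}
Thus $F_j(\beta,\cdot)$ is the frequency response of the $j$th dyadic piece of $h$. The maximum in \eqref{eq:norm} runs over at most $56n^2$ pairs $(\theta,S)$.

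\section{Hankel Nuclear Norm Regularization}\label{s:reg}
\subsection{Spectral guarantee at linear sample size}\label{s:upper}
\begin{theorem}\label{thm:main}
Suppose that $\rank\cH(h)\le R$ and
\begin{equation}\label{eq:range}
\lambda_0\le\lambda\le\frac{\sigma}{100\sqrt R}.
\end{equation}
With probability at least $1-\delta$, every solution of \eqref{eq:hnn} satisfies
\[
\|\cH(\hat h-h)\|\lesssim\lambda\sqrt{\log(2R)},\qquad\|\cH(\hat h-h)\|_F\lesssim\lambda\sqrt R.
\]
In particular, if $T\ge(100C_0)^2R(m+p+\ell)$, then $\lambda=\lambda_0$ gives
\begin{equation}\label{eq:main}
\|\cH(\hat h-h)\|\lesssim\sigma\sqrt{\frac{(m+p+\ell)\log(2R)}{T}}.
\end{equation}
\end{theorem}

The proof has two parts. The deterministic part, Lemma~\ref{lem:interp}, is the inequality
\begin{equation}\label{eq:interp}
\|\cG(b)\|\lesssim\|b\|_{(s)}+2^{-s/2}\|b\|_F.
\end{equation}
Since the Frobenius error is $O(\lambda\sqrt R)$, we may take $s\approx\log_2R$. It then suffices to show that each single scale of the error has size $O(\lambda)$. This is the probabilistic part. The $R^2$ in \cite{sof} comes from bounding $I-U^\top U/T$ uniformly over a cone. We instead bound one linear functional of the error at a time.

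\subsection{A matching lower bound and the bias of regularization}\label{s:bias}
The factor $\sqrt{\log(2R)}$ cannot be removed, however large $T$ is.
\begin{theorem}\label{thm:bias}
Suppose that \eqref{eq:range} holds. There is a system of order at most $R$ for which, with probability at least $1-\delta$, every solution of \eqref{eq:hnn} satisfies $\|\cH(\hat h-h)\|\gtrsim\lambda\sqrt{\log(2R)}$.
\end{theorem}

The argument in \cite[App.~B]{sof} concludes that the spectral error is $O(\lambda)$, which Theorem~\ref{thm:bias} rules out. The discrepancy comes from a step that bounds $\|\cG\cG^*(W)\|$ by $1$ for a subgradient $W$ of the nuclear norm. The map $\cG\cG^*$ averages along antidiagonals, and it is not bounded in spectral norm uniformly in $n$ \cite{peller}. So for the choice $\lambda\asymp\sigma\sqrt{p/T}\log n$ of \cite{sof}, the rate stated there needs an extra factor $\sqrt{\log(2R)}$. The stated rate does hold for the smaller value $\lambda_0$, by \eqref{eq:main} with $m=1$ and $\delta=1/n$, because $(p+\log n)\log(2R)\lesssim p\log^2n$.

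\section{Refined Bounds for a Corrected Estimator}\label{s:corrected}
In \eqref{eq:main}, $\ell$ is multiplied by $\log(2R)$ because the penalty can cause a bias of order $\lambda$ at each of $\log R$ scales. Noise accumulates more slowly: the union bound over frequencies is paid once for all scales together. Algorithm~\ref{alg} uses this difference. Its last step is a Euclidean projection onto a nonempty set defined by $O(n^2)$ convex constraints. The algorithm uses $\sigma$ but not $R$.

\begin{algorithm}[ht]
\caption{Hankel Regularization with Multiscale Correction}\label{alg}
\begin{algorithmic}
\REQUIRE Two independent batches $(U,y)$ and $(U',y')$ of $T$ rollouts each.
\STATE \emph{Regularize:} solve \eqref{eq:hnn} on the first batch with $\lambda=\lambda_0$, and set $\hat\beta=K\hat h$.
\STATE \emph{Debias:} $\beta^{\rm d}=\hat\beta+U'^\top(y'-U'\hat\beta)/T$.
\STATE \emph{Project:} with $\epsilon_s=C_1\sigma\sqrt{(s(m+p)+\ell)/T}$, compute
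\[
\tilde\beta=\arg\min\big\{\|b-\hat\beta\|_F:\ \|b-\beta^{\rm d}\|_{(s)}\le\epsilon_s\text{ for }1\le s\le J+1\big\}.
\]
\RETURN $\tilde h=K^{-1}\tilde\beta$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:corrected}
Let $C_1$ be a sufficiently large absolute constant. Suppose that $\rank\cH(h)\le R$ and $T\ge C_0R(p+\ell)$. With probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:corrected}
\|\cH(\tilde h-h)\|\lesssim\sigma\sqrt{\frac{(m+p)\log(2R)+\ell}{T}},\qquad
\|\cH(\tilde h-h)\|_F\lesssim\sigma\sqrt{\frac{R(m+p+\ell)}{T}}.
\end{equation}
\end{theorem}
Here the required number of rollouts does not depend on the number of outputs.

\section{Lower Bounds for Arbitrary Estimators}\label{s:lower}
\begin{theorem}\label{thm:lower}
Let $2\le R\le n$ and $T\ge1$, and let $\check H$ be any estimator of $\cH(h)$ based on $(U,y)$. Each of the following holds, with probability at least $1/7$, for some system of order at most $R$:
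\begin{itemize}
\item[(a)] $\|\check H-\cH(h)\|\gtrsim\sigma\sqrt{((m+p)\log(2R)+\log n)/T}$;
\item[(b)] $\|\check H-\cH(h)\|$ exceeds any prescribed number, provided that $T<Rp$;
\item[(c)] $\|\check H-\cH(h)\|^2\ge\frac{\sigma^2}{4R}\big((n/R)^{R/(8T)}-1\big)$, provided that $R\le n/32$.
\end{itemize}
\end{theorem}
Part (a) matches the spectral bound in \eqref{eq:corrected} when $\delta$ is constant or polynomially small in $n$. Parts (b) and (c) address the two terms in the sample size of Theorem~\ref{thm:corrected}. The term $Rp$ is always necessary. The term $R\log n$ is necessary when $m+p$ is bounded, $R\le\sqrt n$ and $n$ is large. Indeed, with $x=R\log(n/R)/T$, part (c) shows that the rate in (a) can be attained only if $e^{x/8}-1\lesssim x$, which forces $x\lesssim1$.

\section{Future directions}
The results above determine the spectral error of Hankel regularization, and the best possible spectral error, for shaped Gaussian rollouts. We do not know whether Theorem~\ref{thm:main} holds without the upper limit in \eqref{eq:range}; this would remove the term $Rm$ from its sample size. Our lower bounds concern this input distribution and do not cover other designs. The single-trajectory problem raised in \cite{sof} is also outside our analysis, because Lemma~\ref{lem:direction} uses the rotation invariance of $U$. Inequality \eqref{eq:interp} is deterministic and remains available in that setting.

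\appendix
\section{Deterministic Bounds for Block Hankel Matrices}
Call $d_i=\min(i,n+1-i)$ the \emph{depth} of a block index $i\in\{1,\dots,n\}$. At most $2D$ indices have depth at most $D$. The $k$th antidiagonal consists of the $\kappa_k$ positions $(i,l)$ with $i+l-1=k$, and each of them has $d_i,d_l\le\kappa_k$.

The function $\psi_j(x)=\phi_j(x)/x$ equals $2^{1-j}-1/x$ on $[2^{j-1},2^j]$ and $2/x-2^{-j}$ on $[2^j,2^{j+1}]$. Hence it is bounded by $2^{-j}$ and is $4^{1-j}$-Lipschitz. At most $2^{j+2}$ values of $k$ have $w_j(k)>0$. Therefore
\begin{equation}\label{eq:windows}
\sum_jw_j(k)=1,\qquad\sum_k\frac{w_j(k)}{\kappa_k}\le4,\qquad\sum_j\|F_j(b,\theta)\|_F^2\le4\|b\|_F^2,
\end{equation}
where the third bound follows from the first two by Cauchy--Schwarz.

Let $c$ have blocks $c_1,\dots,c_N$, and let $x$ have blocks $x_1,\dots,x_n$. The $i$th block of $\cH(c)x$ is the $i$th Fourier coefficient of $(\sum_kc_ke^{\im k\theta})(\sum_lx_le^{-\im(l-1)\theta})$. By Parseval's identity,
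\begin{equation}\label{eq:parseval}
\|\cH(c)x\|^2\le\frac1{2\pi}\int_0^{2\pi}\Big\|\sum_kc_ke^{\im k\theta}\Big\|^2\Big\|\sum_lx_le^{-\im(l-1)\theta}\Big\|^2d\theta.
\end{equation}
If $P$ is a trigonometric polynomial of degree at most $N$ with values in a normed space, Bernstein's inequality, applied to linear functionals of $P$, gives $\sup\|P'\|\le N\sup\|P\|$. Every angle is within $\pi/(14n)<1/(2N)$ of $\Theta$, so
\begin{equation}\label{eq:grid}
\sup_\theta\|P(\theta)\|\le2\max_{\theta\in\Theta}\|P(\theta)\|.
\end{equation}

\begin{lemma}\label{lem:interp}
Inequality \eqref{eq:interp} holds for all $b\in\R^{Np\times m}$ and all integers $s\ge1$.
\end{lemma}
\begin{proof}
Let $H_j$ be the Hankel matrix of the sequence $w_j(k)b_k/\sqrt{\kappa_k}$, so that $\cG(b)=\sum_jH_j$. By \eqref{eq:parseval}, and \eqref{eq:grid} applied to $P=(F_j(b,\cdot))_{j\in S}$,
\begin{equation}\label{eq:group}
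\sum_{j\in S}\|H_jx\|^2\le4\|b\|_{(s)}^2\|x\|^2\qquad\text{whenever }|S|\le s.
\end{equation}
In particular $\|H_j\|\le2\|b\|_{(s)}$. At most three scales have $2^j>n/4$, and together they contribute at most $6\|b\|_{(s)}$. From now on $j$ ranges over the remaining scales.

Suppose that block $(i,l)$ of $H_j$ is nonzero. Then $\kappa_{i+l-1}<2^{j+1}\le n/2$, which implies $\kappa_{i+l-1}=d_i+d_l-1$. So both depths are below $2^{j+1}$, and the larger one exceeds $2^{j-2}$. Let $P_j$ denote the projection, on either side, onto the blocks with depth in $(2^{j-2},2^{j+1})$. We have shown that $(I-P_j)H_j(I-P_j)=0$, that is, $H_j=P_jH_j+H_jP_j-P_jH_jP_j$. Also $\sum_jP_j\preceq3I$. For unit vectors $v,x$, Cauchy--Schwarz gives
\begin{equation}\label{eq:three}
\Big|\sum_jv^\top H_jx\Big|\le\Big(3\sum_j\|H_jx\|^2\Big)^{1/2}+\Big(3\sum_j\|H_j^\top v\|^2\Big)^{1/2}+3\max_j\|H_j\|.
\end{equation}
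We bound the first sum. The second is the same sum for the transposed blocks.

Group the scales as $S_q=\{j:qs\le j<(q+1)s\}$, $q\ge0$. Let $x^q$ be the restriction of $x$ to depths in $(2^{(q-1)s},2^{(q+1)s}]$, and let $\underline x^q$ be its restriction to depths at most $2^{(q-1)s}$. For $j\in S_q$ we have $H_jx=H_jx^q+H_j\underline x^q$. Since $\sum_q\|x^q\|^2\le2$, inequality \eqref{eq:group} gives
\[
\sum_q\sum_{j\in S_q}\|H_jx^q\|^2\le8\|b\|_{(s)}^2.
\]
For $j\in S_q$, the vector $\underline x^q$ has at most $2^{j+1-s}$ nonzero blocks. Each block column of $H_j$ has squared Frobenius norm at most $2^{1-j}\sum_kw_j(k)\|b_k\|_F^2$. Hence
\[
\sum_q\sum_{j\in S_q}\|H_j\underline x^q\|^2\le2^{2-s}\sum_{j,k}w_j(k)\|b_k\|_F^2\le2^{2-s}\|b\|_F^2.
\]
Substituting the last two bounds in \eqref{eq:three} proves the lemma.
\end{proof}

The next lemma concerns the linear functionals that make up $\|\cdot\|_{(1)}$.
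\begin{lemma}\label{lem:atoms}
Fix $j$, $\theta$ and a unit vector $x\in\R^p$. Let $a\in\R^{Np}$ have blocks $a_k=w_j(k)\cos(k\theta)x/\sqrt{\kappa_k}$, so that $a^\top b=x^\top\mathrm{Re}\,F_j(b,\theta)$. Then $\|a\|\le2$ and $f(a)\le72$. The same holds with $\sin$ and $\mathrm{Im}$.
\end{lemma}
\begin{proof}
The first bound follows from \eqref{eq:windows}. Let $M=[\psi_j(\kappa_{i+l-1})]_{i,l=1}^n$. We obtain $\cG(a)$ from $M$ by multiplying on both sides by diagonal unitary matrices, taking the real or imaginary part, and tensoring with $x$. Hence $f(a)\le\|M\|_*$.

Put $L=2^j$. The nonzero rows and columns of $M$ have depth below $2L$, so $M$ splits into at most four contiguous submatrices with sides at most $2L$. Write such a submatrix as $M_1+QD$, where $M_1$ repeats its first row, $D$ holds the differences of consecutive rows, and $Q$ is the $0/1$ matrix that forms partial sums. The entries of $M_1$ are at most $1/L$, and those of $D$ are at most $4/L^2$ in absolute value. Since $M_1$ has rank at most one, $\|M_1\|_*\le2$. Also $\|QD\|_*\le\|Q\|_F\|D\|_F\le2L\cdot8/L=16$. Thus $\|M\|_*\le4\cdot18$.
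\end{proof}

\section{Gaussian Estimates and the Frobenius Error}
We say that an event holds \emph{w.h.p.}\ if, for any prescribed absolute constant $\rho$, it has probability at least $1-e^{-\rho\ell}$ once $C_0$ and the implied constants are large enough. Since $e^\ell=n/\delta\ge2n$, an intersection of $n^{O(1)}$ such events again holds w.h.p., and in particular with probability at least $1-\delta$.

We use three standard facts \cite{gordon,lt}, in which $G$ and $g$ have i.i.d.\ standard normal entries.
\begin{itemize}
\item[(G1)] If $\varphi$ is $L$-Lipschitz, then each of $\pm(\varphi(G)-\E\varphi(G))$ exceeds $L\sqrt{2\zeta}$ with probability at most $e^{-\zeta}$. Consequently its $L^q$ norm is $O(L\sqrt q)$ for $q\ge1$.
\item[(G2)] If $G$ has $d$ rows and $\Sigma$ is fixed, then $\E\|G\Sigma\|\le\|\Sigma\|_F+\sqrt d\,\|\Sigma\|$.
\item[(G3)] For a closed set $\mathcal A$ of unit vectors, $\E\min_{v\in\mathcal A}\|Uv\|\ge\sqrt{T-1}-\E\max_{v\in\mathcal A}g^\top v$.
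\end{itemize}
Let $f^*(V)=\max\{\langle V,b\rangle:f(b)\le1\}$ be the dual norm of $f$.

\begin{lemma}\label{lem:gauss}
Let $G\in\R^{Np\times m}$ be standard Gaussian and let $\Sigma\in\R^{m\times m}$ be fixed. W.h.p., for all $s\ge1$,
\begin{equation}\label{eq:gauss}
f^*(G\Sigma)\lesssim\|\Sigma\|_F+\|\Sigma\|\sqrt{p+\ell},\qquad
\|G\Sigma\|_{(s)}\lesssim\sqrt s\,\|\Sigma\|_F+\|\Sigma\|\sqrt{sp+\ell}.
\end{equation}
The first bound also holds in expectation. If $T\ge p+\ell$, then w.h.p., for all $s\ge1$,
\begin{equation}\label{eq:noise}
f^*(U^\top z)\lesssim\sigma\sqrt{T(m+p+\ell)},\qquad\|U^\top z\|_{(s)}\lesssim\sigma\sqrt{T(s(m+p)+\ell)}.
\end{equation}
\end{lemma}
\begin{proof}
Let $I_j=\{i:2^{j-4}<d_i<2^{j+1}\}$ and let $Q_j$ project onto these blocks, so that $\sum_jQ_j\preceq5I$. Let $\nu_j(k)$ count the positions of antidiagonal $k$ in $I_j\times I_j$. If $w_j(k)>0$, then all depths on that antidiagonal are below $2^{j+1}$, and at most $4\cdot2^{j-4}$ positions have a row or column of depth at most $2^{j-4}$. As $\kappa_k>2^{j-1}$, we get $\nu_j(k)\ge\kappa_k/2$.

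Define $c^j_k=w_j(k)\sqrt{\kappa_k}\,G_k\Sigma/\nu_j(k)$ when $w_j(k)>0$, and $c^j_k=0$ otherwise. For every $b$,
\[
\Big\langle\sum_jQ_j\cH(c^j)Q_j,\ \cG(b)\Big\rangle=\sum_{j,k}w_j(k)\langle G_k\Sigma,b_k\rangle=\langle G\Sigma,b\rangle.
\]
Together with \eqref{eq:parseval} and \eqref{eq:grid}, this yields
\[
f^*(G\Sigma)\le\Big\|\sum_jQ_j\cH(c^j)Q_j\Big\|\le5\max_j\|\cH(c^j)\|\le10\max_{j}\max_{\theta\in\Theta}\Big\|\sum_kc^j_ke^{\im k\theta}\Big\|.
\]
The real and imaginary parts of the last sum are each distributed as $\tau G_1\Sigma$ for some $\tau$ with $\tau^2\le4\sum_kw_j(k)/\kappa_k\le16$. There are $O(n\log n)$ of them. So (G1), (G2) and a union bound give the first bound in \eqref{eq:gauss}, and integrating the tail gives it in expectation.

For fixed $(\theta,S)$, the map $G\mapsto(\sum_{j\in S}\|F_j(G\Sigma,\theta)\|^2)^{1/2}$ is $2\|\Sigma\|$-Lipschitz by \eqref{eq:windows}. The real and imaginary parts of $F_j(G\Sigma,\theta)$ are distributed as $\tau G_1\Sigma$ with $\tau\le2$. By Jensen's inequality, (G1) and (G2), the mean of the map is $O(\sqrt{|S|}\,(\|\Sigma\|_F+\sqrt p\,\|\Sigma\|))$. Now (G1) and a union bound over $(\theta,S)$ give the second bound.

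Given $z$, the matrix $U^\top z$ is distributed as $G(z^\top z)^{1/2}$. If $T\ge p+\ell$, then w.h.p.\ $\|z\|_F\lesssim\sigma\sqrt{Tm}$ and $\|z\|\lesssim\sigma\sqrt{T+m}$. Since $m(sp+\ell)\le smT$, \eqref{eq:noise} follows from \eqref{eq:gauss}.
\end{proof}

The errors $\hat\Delta=K(\hat h-h)$ of the solutions of \eqref{eq:hnn} are exactly the minimizers of
\[
\cL(\Delta)=\tfrac12\|z-U\Delta\|_F^2+T\lambda f(\beta+\Delta).
\]
\begin{lemma}\label{lem:frob}
Suppose that $\rank\cH(h)\le R$, $T\ge C_0R(p+\ell)$ and $\lambda\ge\lambda_0$. There is an event $\cE$, holding w.h.p., on which every $\Delta$ with $\cL(\Delta)\le\cL(0)$ satisfies
\[
\|U\Delta\|_F\le24\lambda\sqrt{RT},\qquad\|\Delta\|_F\le96\lambda\sqrt R.
\]
\end{lemma}
\begin{proof}
Let $\mathcal A=\{v\in\R^{Np}:\|v\|=1,\ f(v)\le12\sqrt R\}$. Lemma~\ref{lem:gauss} with one column gives $\E\max_{\mathcal A}g^\top v\le12\sqrt R\,\E f^*(g)\le\sqrt T/8$. By (G3) and (G1), $\min_{\mathcal A}\|Uv\|\ge\sqrt T/2$ with probability at least $1-e^{-T/128}$. Let $\cE$ be the event that this holds and that $f^*(U^\top z)\le T\lambda/2$. By \eqref{eq:noise}, $\cE$ holds w.h.p.

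On $\cE$, every $v\in\R^{Np}$ satisfies $\|v\|\le2\|Uv\|/\sqrt T+f(v)/(12\sqrt R)$. To pass to matrices, note that $\cG(\Delta)$ is a column permutation of $[\cG(\Delta e_1),\dots,\cG(\Delta e_m)]$. If $\|W_i\|\le1$ and $\sum_ic_i^2=1$, then $\|[c_1W_1,\dots,c_mW_m]\|\le1$. Testing against these matrices gives $\sum_if(\Delta e_i)^2\le f(\Delta)^2$. Minkowski's inequality then gives
\begin{equation}\label{eq:re}
\|\Delta\|_F\le\frac{2\|U\Delta\|_F}{\sqrt T}+\frac{f(\Delta)}{12\sqrt R}.
\end{equation}

Write $\cG(\Delta)=D'+D''$, where $D''$ is the compression of $\cG(\Delta)$ to the orthogonal complements of the column and row spaces of $\cG(\beta)$. Then $\rank D'\le2R$, $\|D'\|_F\le\|\Delta\|_F$ and $\|\cG(\beta)+D''\|_*=f(\beta)+\|D''\|_*$. Hence
\[
f(\beta+\Delta)\ge f(\beta)+f(\Delta)-2\|D'\|_*\ge f(\beta)+f(\Delta)-3\sqrt R\,\|\Delta\|_F.
\]
On $\cE$, the inequality $\cL(\Delta)\le\cL(0)$ therefore implies
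\begin{equation}\label{eq:basic}
\|U\Delta\|_F^2/T+\lambda f(\Delta)\le6\lambda\sqrt R\,\|\Delta\|_F.
\end{equation}
So $f(\Delta)\le6\sqrt R\|\Delta\|_F$, and \eqref{eq:re} gives $\|\Delta\|_F\le4\|U\Delta\|_F/\sqrt T$. Substituting this in \eqref{eq:basic} proves both claims.
\end{proof}

\section{Proof of the Spectral Error Bound (Thm.~\ref{thm:main})}\label{app:main}
In this section and the next we assume \eqref{eq:range}, which implies the conditions on $T$ and $\lambda$ in Lemma~\ref{lem:frob}.

\emph{Proof strategy: Fix a direction $a$ and minimize the objective over all other directions. An error along $a$ then acts as extra, independent Gaussian noise. We show that extra noise raises the optimal value by more than the penalty can save. The reason is that the fit absorbs only a fraction of the noise already present.}

\medskip\noindent\textbf{Leaving out one direction.} Fix a unit vector $a\in\R^{Np}$, and set $g=Ua$ and $U_0=U(I-aa^\top)$. Then $g$, $U_0$ and $z$ are independent. For $V\in\R^{T\times m}$, define
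\[
\Phi(V)=\min_{D:\,a^\top D=0}\ \tfrac12\|V-U_0D\|_F^2+T\lambda f(\beta+D).
\]
This is the Moreau envelope of the closed proper convex function $W\mapsto\min\{T\lambda f(\beta+D):a^\top D=0,\ U_0D=W\}$. Hence $\Phi$ is convex and differentiable, $\nabla\Phi$ is $1$-Lipschitz, and $\nabla\Phi(V)=V-U_0D$ for any minimizing $D$.

Any $\Delta$ can be written as $at^\top+D$ with $t=\Delta^\top a$ and $a^\top D=0$, and then $U\Delta=gt^\top+U_0D$. The triangle inequality for $f$ gives
\begin{equation}\label{eq:profile}
\cL(\Delta)\ge\Phi(z-gt^\top)-T\lambda f(a)\|t\|.
\end{equation}
Let $D_0$ be a minimizer for $V=z$, and let $r=\nabla\Phi(z)=z-UD_0$. Since $\cL(D_0)=\Phi(z)\le\cL(0)$, Lemma~\ref{lem:frob} and \eqref{eq:range} show that
\begin{equation}\label{eq:D0}
\|z-r\|_F\le\sigma\sqrt T/4,\qquad\|D_0\|_F\le\sigma\qquad\text{on }\cE.
\end{equation}
Let $\zeta\ge1$ and suppose that $T\ge m+\zeta$. The matrix $r$ depends only on $(U_0,z)$, so it is independent of $g$. By (G1) and (G2), outside an event of probability $2e^{-\zeta}$ we have $\|z\|\le3\sigma\sqrt T$ and $\|r^\top g\|\le\|r\|(\sqrt m+\sqrt{2\zeta})$. On $\cE$ and outside that event,
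\begin{equation}\label{eq:rg}
\|r^\top g\|\le6\sigma\sqrt{T(m+\zeta)}.
\end{equation}

\begin{lemma}\label{lem:direction}
There is an absolute constant $C_2$ with the following property. For a unit vector $a$ and $\zeta\ge1$, let
\[
\epsilon=C_2\big(\lambda f(a)+\sigma\sqrt{(m+\zeta)/T}\big).
\]
The probability that $\cE$ holds and some minimizer $\hat\Delta$ of $\cL$ has $\|\hat\Delta^\top a\|>\epsilon$ is at most $6e^{-\zeta}$.
\end{lemma}
\begin{proof}
On $\cE$ we have $\|\hat\Delta\|_F\le\sigma$, so we may assume that $\epsilon\le\sigma$. Then $T\ge C_2^2(m+\zeta)$. For $v\in\R^m$, put
\[
\Psi(v)=\Phi(z-\epsilon gv^\top)-\Phi(z).
\]

\textbf{Step 1: Reduction to optimal values.} Suppose that $\|\hat\Delta^\top a\|>\epsilon$. The segment from $D_0$ to $\hat\Delta$ contains a point $\Delta$ with $\Delta^\top a=\epsilon v$ for a unit vector $v$. By convexity, $\cL(\Delta)\le\cL(D_0)=\Phi(z)$. Then \eqref{eq:profile} gives $\Psi(v)\le T\lambda f(a)\epsilon\le\epsilon^2T/C_2$. For $C_2>50$ it is therefore enough to show that, on $\cE$ and outside an event of probability $6e^{-\zeta}$,
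\begin{equation}\label{eq:goal}
\Psi(v)\ge\epsilon^2T/50\qquad\text{for all unit vectors }v.
\end{equation}

\textbf{Step 2: Enlarging the existing noise.} Fix a unit vector $v$. Let $g_0=zv/\sigma$, and for $\xi\in\R^T$ let $\varphi(\xi)=\Phi(z(I-vv^\top)+\xi v^\top)$. The function $\varphi$ is convex with $1$-Lipschitz gradient. It is determined by $U_0$ and $z(I-vv^\top)$, so it is independent of the standard Gaussian pair $(g_0,g)$. With $\bar\sigma=\sqrt{\sigma^2+\epsilon^2}\le\sqrt2\sigma$,
\begin{equation}\label{eq:split}
\Psi(v)=\big[\varphi(\bar\sigma g_0)-\varphi(\sigma g_0)\big]+\big[\varphi(\sigma g_0-\epsilon g)-\varphi(\bar\sigma g_0)\big].
\end{equation}
Let $\cE_v$ be the event that $\sqrt T/2\le\|g_0\|\le2\sqrt T$ and $\|g\|\le2\sqrt T$. By (G1) it fails with probability at most $3e^{-T/32}\le3e^{-7(m+\zeta)}$. We have $\nabla\varphi(\sigma g_0)=rv=\sigma g_0-(z-r)v$ and $\bar\sigma-\sigma\ge\epsilon^2/(3\sigma)$. By convexity and \eqref{eq:D0}, on $\cE\cap\cE_v$ the first bracket in \eqref{eq:split} is at least
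\[
(\bar\sigma-\sigma)\langle rv,g_0\rangle\ge\frac{\epsilon^2}{3}\|g_0\|\Big(\|g_0\|-\frac{\sqrt T}4\Big)\ge\frac{\epsilon^2T}{24}.
\]

\textbf{Step 3: Rotating the noise.} The two arguments in the second bracket have the same law and differ by a small rotation. Let $X_\vartheta=g_0\cos\vartheta-g\sin\vartheta$ and $\alpha=\arctan(\epsilon/\sigma)$. Then $\bar\sigma X_0=\bar\sigma g_0$, $\bar\sigma X_\alpha=\sigma g_0-\epsilon g$ and $\bar\sigma\alpha\le\sqrt2\epsilon$. On $\cE\cap\cE_v$, for all $\vartheta$,
\[
\|\nabla\varphi(\bar\sigma X_\vartheta)\|\le\|rv\|+\bar\sigma\|X_\vartheta\|+\sigma\|g_0\|\le(\tfrac94+4+2)\sigma\sqrt T\le9\sigma\sqrt T.
\]
Let $\Gamma(\xi)=\nabla\varphi(\xi)$ if this vector has norm at most $9\sigma\sqrt T$, and $\Gamma(\xi)=0$ otherwise. On $\cE\cap\cE_v$, the second bracket in \eqref{eq:split} equals
\[
\mathcal I=\bar\sigma\int_0^\alpha\langle\Gamma(\bar\sigma X_\vartheta),\dot X_\vartheta\rangle\,d\vartheta,\qquad\dot X_\vartheta=\frac{d X_\vartheta}{d\vartheta}.
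\]
We bound $\mathcal I$ without conditioning on $\cE$ or $\cE_v$. For each $\vartheta$, the vector $\dot X_\vartheta$ is standard Gaussian and independent of $(X_\vartheta,\varphi)$. By Jensen's inequality, for every $\gamma\in\R$,
\[
\E e^{\gamma\mathcal I}\le\frac1\alpha\int_0^\alpha\E\exp\big(\gamma\bar\sigma\alpha\langle\Gamma(\bar\sigma X_\vartheta),\dot X_\vartheta\rangle\big)d\vartheta\le\exp(81\gamma^2\epsilon^2\sigma^2T).
\]
By Chernoff's bound, with probability at least $1-e^{-7(m+\zeta)}$,
\[
\mathcal I\ge-18\epsilon\sigma\sqrt{7T(m+\zeta)}\ge-48\epsilon^2T/C_2.
\]
So for $C_2$ large, on $\cE$ and outside an event of probability $4e^{-7(m+\zeta)}$, the event $\cE_v$ holds and $\Psi(v)\ge\epsilon^2T/25$.

\textbf{Step 4: All output directions.} Take a $(1/500)$-net of the unit sphere of $\R^m$ with at most $1001^m\le e^{7m}$ points. On $\cE$ and outside an event of probability $6e^{-\zeta}$, the conclusion of Step 3 holds at every net point and \eqref{eq:rg} holds. In that case, for $\|v\|\le1$,
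\[
\|\nabla\Psi(v)\|=\epsilon\|\nabla\Phi(z-\epsilon gv^\top)^\top g\|\le\epsilon\|r^\top g\|+\epsilon^2\|g\|^2\le(6/C_2+4)\epsilon^2T\le5\epsilon^2T.
\]
Hence $\Psi\ge(\frac1{25}-\frac1{100})\epsilon^2T$ on the whole sphere, which gives \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The Frobenius bound is Lemma~\ref{lem:frob}. Consider the nonzero vectors $a$ of Lemma~\ref{lem:atoms} with $0\le j\le J$, $\theta\in\Theta$, and $x$ in a $\frac12$-net of the unit sphere of $\R^p$ of size at most $5^p$. There are at most $28n(J+1)5^p$ of them. Apply Lemma~\ref{lem:direction} to each $a/\|a\|$, with $\zeta$ a large constant multiple of $p+\ell$. W.h.p., for all these $a$ and all minimizers $\hat\Delta$,
\[
\|\hat\Delta^\top a\|\le C_2\big(72\lambda+2\sigma\sqrt{(m+\zeta)/T}\big)\lesssim\lambda.
\]
The spectral norm of a real matrix $M$ with $p$ rows is at most twice the maximum of $\|x^\top M\|$ over the net. Applying this to the real and imaginary parts of $F_j(\hat\Delta,\theta)$ gives $\|\hat\Delta\|_{(1)}\lesssim\lambda$, and so $\|\hat\Delta\|_{(s)}\lesssim\lambda\sqrt s$. Lemma~\ref{lem:interp} with $s=\lceil\log_2(2R)\rceil$ now yields
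\[
\|\cH(\hat h-h)\|=\|\cG(\hat\Delta)\|\lesssim\lambda\sqrt s+2^{-s/2}\lambda\sqrt R\lesssim\lambda\sqrt{\log(2R)}.\qedhere
\]
\end{proof}

\section{Proof of the Bias Lower Bound (Thm.~\ref{thm:bias})}
\textbf{The system.} Let $q=\lfloor\log_4R\rfloor$ and $k_j=4^j$ for $0\le j\le q$. Let $a_j\in\R^{Np}$ be the first coordinate vector of block $k_j$, and let $E_j=\sqrt{k_j}\,\cG(a_je_1^\top)$. The nonzero entries of $E_j$ are $k_j$ ones, in distinct rows and columns, so $f(a_j)=\sqrt{k_j}$. Choose $\gamma_q,\dots,\gamma_0$ in this order so that
\[
\gamma_j\ge8\Big(\sum_{i>j}\gamma_ik_i+2\sigma\sqrt{nm}\Big),
\]
and let $\cH(h)=\sum_j\gamma_jE_j$. This is a scalar filter with at most $R$ taps from the first input to the first output, so it has order at most $R$. We claim that
\begin{equation}\label{eq:slope}
f(\beta+\Delta+\eta a_je_1^\top)\ge f(\beta+\Delta)+\eta\sqrt{k_j}/4\qquad\text{whenever }\|\Delta\|_F\le2\sigma,\ \eta\ge0.
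\end{equation}

Write $\cG(\beta+\Delta)=X+\gamma_jE_j+Y$ with $X=\sum_{i<j}\gamma_iE_i$. The choice of $\gamma_j$ gives $\|Y\|_*\le\gamma_j/8$. For $j\ge1$, the matrix $X$ is supported on the first $k_j/4$ block rows and columns. The matrix $E_j$ vanishes on that corner and has $k_j/2$ ones in the complementary diagonal corner. Discarding the two off-diagonal corners does not increase the nuclear norm, so
\[
\|X+\gamma_jE_j\|_*\ge\|X\|_*+\gamma_jk_j/2.
\]
This also holds for $j=0$, where $X=0$. The convex function $\mu(\tau)=\|X+\tau E_j+Y\|_*$ thus satisfies $\mu(\gamma_j)-\mu(0)\ge\gamma_jk_j/2-\gamma_j/4\ge\gamma_jk_j/4$. Its slope to the right of $\gamma_j$ is therefore at least $k_j/4$. Adding $\eta a_je_1^\top$ increases $\tau$ by $\eta/\sqrt{k_j}$, which proves \eqref{eq:slope}.

\medskip\noindent\textbf{The error at each tap.} Fix $j$, write $k=k_j$, and use the notation of Appendix~\ref{app:main} with $a=a_j$. Apply \eqref{eq:rg} with $\zeta$ a large constant multiple of $\ell$. Since $\lambda\ge\lambda_0$ and $C_0$ is large, the following hold w.h.p.\ for all $j$ together: the event $\cE$, the bound $\|r^\top g\|\le T\lambda/8$, and the bound $\|g\|^2\le4T$.

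Let $\eta=\lambda\sqrt k/32\le\sigma$ and $\Delta'=D_0-\eta ae_1^\top$. By \eqref{eq:D0}, $\|\Delta'\|_F\le2\sigma$. Since $z-U\Delta'=r+\eta ge_1^\top$, inequality \eqref{eq:slope} gives
\[
\cL(\Delta')-\cL(D_0)\le\frac{\eta T\lambda}8+2\eta^2T-\frac{T\lambda\eta\sqrt k}4\le-\frac{T\lambda\eta\sqrt k}{16}.
\]
For a minimizer $\hat\Delta$ and $t=\hat\Delta^\top a$, inequality \eqref{eq:profile} and the convexity of $\Phi$ give
\[
\cL(\hat\Delta)-\cL(D_0)\ge-\|r^\top g\|\|t\|-T\lambda\sqrt k\,\|t\|\ge-2T\lambda\sqrt k\,\|t\|.
\]
As $\cL(\hat\Delta)\le\cL(\Delta')$, we get $\|t\|\ge\eta/32$. The first row of $\hat h_k-h_k$ is $t^\top/\sqrt k$, so its norm is at least $\lambda/1024$. These $q+1$ rows are disjoint pieces of the first row of $\cH(\hat h-h)$. Hence $\|\cH(\hat h-h)\|\ge\lambda\sqrt{q+1}/1024\gtrsim\lambda\sqrt{\log(2R)}$.\qed

\section{Proof of the Corrected Estimator's Error (Thm.~\ref{thm:corrected})}
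Condition on a first batch for which $\cE$ holds, so that $\hat\Delta=\hat\beta-\beta$ is fixed and $\|\hat\Delta\|_F\le96\lambda_0\sqrt R$. We first show that w.h.p.\ $\beta$ is feasible in the projection step. We have
\[
\beta^{\rm d}-\beta=M\hat\Delta+U'^\top z'/T,\qquad M=I-U'^\top U'/T,
\]
where $z'$ is the noise of the second batch. By \eqref{eq:noise}, w.h.p.\ $\|U'^\top z'/T\|_{(s)}\le\epsilon_s/2$ for all $s$.

Fix $(\theta,S)$ with $|S|=s\ge1$, and let $\Lambda v=(F_j(v,\theta))_{j\in S}$ for $v\in\R^{Np}$. This map has norm at most $2$ by \eqref{eq:windows}, and real rank at most $2sp$. For a unit vector $v$, splitting $U'$ along $v$ and its orthogonal complement shows that $Mv$ is distributed as
\[
\Big(1-\frac{\|g\|^2}T\Big)v+\frac{\|g\|}T(I-vv^\top)g',
\]
with independent standard Gaussian vectors $g\in\R^T$ and $g'\in\R^{Np}$. For $2\le q\le T$, (G1) shows that the $L^q$ norms of $1-\|g\|^2/T$, $\|g\|$ and $\|\Lambda(I-vv^\top)g'\|$ are $O(\sqrt{q/T})$, $O(\sqrt T)$ and $O(\sqrt{sp+q})$. So $\|\Lambda Mv\|$ has $L^q$ norm $O(\sqrt{(sp+q)/T})$. The triangle inequality in $L^{q/2}$, applied to the sum over the columns of $\hat\Delta$, gives
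\[
\big(\E\|\Lambda M\hat\Delta\|_F^q\big)^{2/q}\lesssim\|\hat\Delta\|_F^2\,\frac{sp+q}T.
\]
Moreover $\sum_{j\in S}\|F_j(M\hat\Delta,\theta)\|^2\le\|\Lambda M\hat\Delta\|_F^2$. Take $q$ to be a large constant multiple of $\ell$, and apply Markov's inequality and a union bound over $(\theta,S)$. Using $T\ge R(p+\ell)$, we obtain w.h.p., for all $s$,
\[
\|M\hat\Delta\|_{(s)}^2\lesssim\frac{\sigma^2R(m+p+\ell)}T\cdot\frac{sp+\ell}T\le\frac{\sigma^2}T\Big(1+\frac m{p+\ell}\Big)(sp+\ell)\le\frac{\sigma^2}T\big(s(m+p)+\ell\big).
\]
For $C_1$ large this gives $\|M\hat\Delta\|_{(s)}\le\epsilon_s/2$, so $\beta$ is feasible.

Projection onto a closed convex set containing $\beta$ does not increase the distance to $\beta$. Thus $\|\tilde\beta-\beta\|_F\le96\lambda_0\sqrt R$, which is the Frobenius bound. Since $\beta$ and $\tilde\beta$ are both feasible, $\|\tilde\beta-\beta\|_{(s)}\le2\epsilon_s$. Lemma~\ref{lem:interp} with $s=\lceil\log_2(2R)\rceil\le J+1$ gives $\|\cH(\tilde h-h)\|\lesssim\epsilon_s+\lambda_0$, which is the spectral bound.\qed

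\section{Proof of the Minimax Lower Bounds (Thm.~\ref{thm:lower})}
We use the methods of Assouad and Fano \cite{tsybakov}. In each case the system is drawn at random, and an event that has probability at least $1/7$ on average has at least that probability for some fixed system.

\medskip\noindent\textbf{Short filters.} Let $x=(x_1,\dots,x_R)$ and set $\beta_k=0$ for $k>R$. For $k\le R$, set either $\beta_k=x_ke_1^\top$ with $x_k\in\R^p$, or $\beta_k=e_1x_k^\top$ with $x_k\in\R^m$. These filters have $R$ taps and a single active output or input, so they have order at most $R$. The entries of $x_k/\sqrt k$, $k\le R$, lie in the first column of $\cH(h)$ for the first family and in its first row for the second. Reading off the corresponding entries of $\check H$ gives an estimate $\check x$ with
\begin{equation}\label{eq:readoff}
\|\check H-\cH(h)\|^2\ge\sum_{k\le R}\|\check x_k-x_k\|^2/k.
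\end{equation}

Use the family with block length $d=\max(m,p)$, and draw $x$ uniformly from $\{\pm\eta\}^{Rd}$ with $\eta=\sigma/(2\sqrt T)$. Two systems that differ in one sign give data laws with Kullback--Leibler divergence $T(2\eta)^2/(2\sigma^2)=1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. So each coordinate satisfies $|\check x_{k,i}-x_{k,i}|\ge\eta$ with probability at least $1/4$. Give coordinate $(k,i)$ weight $1/k$, and let $W\in[0,1]$ be the weighted fraction of coordinates for which this happens. Since $\E W\ge1/4$, we have $W\ge1/8$ with probability at least $1/7$. On that event, \eqref{eq:readoff} gives
\begin{equation}\label{eq:assouad}
\|\check H-\cH(h)\|^2\ge\frac{\eta^2d}8\sum_{k\le R}\frac1k\gtrsim\frac{\sigma^2(m+p)\log(2R)}T.
\end{equation}

For (b), use the first family with $x\sim\mathcal N(0,\eta^2I_{Rp})$ and arbitrary $\eta>0$. If $T<Rp$, choose a unit vector $v=v(U)$ in the kernel of the first $Rp$ columns of $U$. Given $U$, the variable $v^\top x$ is $\mathcal N(0,\eta^2)$ and independent of $y$. Hence $\|\check x-x\|\ge\eta/2$ with probability at least $1/2$. By \eqref{eq:readoff} the error is then at least $\eta/(2\sqrt R)$, which proves (b).

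\medskip\noindent\textbf{Sinusoids.} Suppose that $R\le n/32$. Let $r=\lfloor R/2\rfloor$ and $M=\lfloor(n-1)/2\rfloor$. Draw an $r$-element subset $\Omega$ of $\{1,\dots,M\}$ uniformly, and set
\[
h_k=\frac{2\eta}n\sum_{\omega\in\Omega}\cos\Big(\frac{2\pi\omega(k-1)}n\Big)e_1e_1^\top,\qquad\eta^2=\frac{\sigma^2}R\big((n/R)^{R/(8T)}-1\big).
\]
Each sinusoid is realized by a planar rotation, so the order is at most $R$. Up to zero rows and columns,
\[
\cH(h)=\eta\sum_{\omega\in\Omega}(v_\omega v_\omega^\top+\bar v_\omega\bar v_\omega^\top),\qquad v_\omega=n^{-1/2}\big(e^{2\pi\im\omega(l-1)/n}\big)_{l=1}^n.
\]
The vectors $v_\omega,\bar v_\omega$, $1\le\omega\le M$, are orthonormal. So distinct subsets give Hankel matrices at spectral distance $\eta$, and $\|\beta\|_F^2\le R\eta^2$.

Only the first column of $y$ depends on $\Omega$, and its entries have variance at most $\sigma^2+R\eta^2$. Since the Gaussian law maximizes entropy for a given variance, the mutual information satisfies
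\[
I(\Omega;U,y)=I(\Omega;y\mid U)\le\frac T2\log\Big(1+\frac{R\eta^2}{\sigma^2}\Big)=\frac R{16}\log\frac nR.
\]
We have $r\ge R/3$ and $M/r\ge n/R-1\ge\max\{31,(n/R)^{3/4}\}$. Therefore
\[
\log\binom Mr\ge r\log\frac Mr\ge\max\Big\{4\log2,\ \frac R4\log\frac nR\Big\}.
\]
By Fano's inequality, every guess of $\Omega$ is wrong with probability at least $1-(I(\Omega;U,y)+\log2)/\log\binom Mr\ge1/2$. Applying this to the subset whose Hankel matrix is nearest to $\check H$ shows that the error is at least $\eta/2$ with probability at least $1/2$. This proves (c).

\medskip\noindent\textbf{Proof of (a).} If $R>n/32$, then $\log n\le5\log(2R)$ and \eqref{eq:assouad} suffices. Otherwise, (c) and $e^x-1\ge x$ give a squared error of at least $\sigma^2\log(n/R)/(32T)$. Since $\log n=\log R+\log(n/R)$, the larger of this bound and \eqref{eq:assouad} gives (a).\qed

\end{document}
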